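# ON UNIQUE BEST APPROXIMATION BY NONCONVEX QUARTIC SETS IN NONSEPARABLE HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every real Hilbert space of dimension at least the continuum, we construct a polynomial inequality of degree four that satisfies the Mangasarian–Fromovitz constraint qualification and whose solution set is a nonconvex Chebyshev set. Every point then has exactly one best approximation, yet the perturbation property fails at every boundary point. When the dimension equals the continuum, the polynomial can be chosen arbitrarily close to $1-\|u\|^4$, and the same method gives a convex quartic body with unique farthest points. The separable case is left open.

**Key words.** best approximation, nonconvex inequality system, perturbation property, Chebyshev set, polynomial constraint, farthest point, convexification

**AMS subject classifications.** Primary, 41A65; Secondary, 41A52, 46G25, 90C26

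## 1. Introduction

Let $X$ be a real Hilbert space, $C\subseteq X$ a closed convex set, and $K$ the set of those $u\in C$ that solve

$$
\text{(NIS)}\qquad A_i(u)\le 0,\quad i=1,\dots,m,
$$

where the $A_i$ are continuously differentiable and need not be convex. Write $P_K(x)$ for the set of best approximations to $x$ from $K$. In the terminology of Li and Ng [14], a point $x^*\in K$ has the *perturbation property* if, for every $x\in X$,

$$
x^*\in P_K(x)\iff x^*\in P_C\Big(x-\sum_{i=1}^m\lambda_i\nabla A_i(x^*)\Big)\ \text{ for some }\lambda_i\ge0\text{ with }\lambda_iA_i(x^*)=0. \tag{1.1}
$$

For affine constraints, Deutsch, Li, and Ward [4] characterized (1.1) by the strong conical hull intersection property. Li and Jin [13] and Li and Ng [14] treated nonlinear systems; see [7] for recent work with nonconvex $C$. According to [14, Theorem 3.7], at a *regular* point (1.1) is equivalent to the basic constraint qualification (BCQ) for the convexified system. Regularity consists of two inclusions. One follows from a Mangasarian–Fromovitz constraint qualification (MFCQ) [14, Theorem 3.13]. The other is global: it requires $K$ to lie in its convexification at $x^*$.

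It is natural to ask whether the global requirement is automatic when the approximation problem is always uniquely solvable, that is, when $K$ is a *Chebyshev set*. In finite dimensions it is, since Chebyshev sets are then convex. Whether Chebyshev sets are convex in every Hilbert space was asked by Efimov and Stechkin [5] and by Klee [11]; see the surveys [2, 6]. Asplund [1] reduced the question to complements of bounded convex sets. Johnson [10], with a correction by Jiang [9], found a counterexample in an incomplete inner product space. Recently Bardamov and Skvortsov [3] found counterexamples in all infinite-dimensional Hilbert spaces.

Their result leaves the question open for the most rigid systems (NIS), those with polynomial data. The construction in [3] uses a continuous convex function on the unit ball that is constant on a segment from each interior point to the sphere, but is affine on no full chord. Such a function cannot be real analytic in the open ball. One might therefore expect polynomial constraints to restore convexity, and for one quadratic inequality they do (Proposition 4.5).

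We show that degree four already suffices for a counterexample. Suppose that the dimension $\kappa$ of $X$ is infinite and $\kappa^{\aleph_0}=\kappa$, as is the case for $\kappa=2^{\aleph_0}$. Theorem 4.2 gives quartic polynomials $A$, arbitrarily close to $1-\|u\|^4$, such that both $\{A\le0\}$ and the nonsingular hypersurface $\{A=0\}$ are Chebyshev sets. Consequently, in every dimension at least $2^{\aleph_0}$, unique solvability, the MFCQ, and polynomial data together do not imply (1.1) at even one boundary point (Corollary 4.4). Reversing a sign gives, in dimension $\kappa$, a convex quartic body in which every point of $X$ has exactly one farthest point (Theorem 4.3). This is an algebraic counterexample for the farthest point problem of [11], which asks whether such a set must be a singleton. The proofs use transfinite recursion and do not apply to separable spaces.

Two ideas come from [3]: moving a solution of a convex problem to the boundary along a flat segment, and freeing one coordinate for each parameter value $v^\beta$ by a term of the form $u_\beta^2\|y-v^\beta\|^2$. Adding dimensions to obtain unique nearest points goes back to [10], and Klee [12] used transfinite recursion to build Chebyshev sets in nonseparable $\ell^1$ spaces. There are two new ingredients. The first is a quartic function whose convexity degenerates only along a prescribed transfinite family of lines. The second is a convexification with infinitely many auxiliary constraints, only finitely many of which bind at a spurious solution. Any of the others can be used to break the tie between the two ends of a flat chord, so the nonanalytic behavior occurs in the convexification and not in the data.

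Section 2 provides the first ingredient and section 3 the second. Section 4 applies them to inequality systems.

## 2. Notations and preparatory results

A *polynomial of degree at most $d$* between Hilbert spaces is a finite sum of maps $u\mapsto B(u,\dots,u)$, where $B$ is bounded and $j$-linear with $0\le j\le d$. The *dimension* of a Hilbert space is the cardinality of an orthonormal basis.

In sections 2 and 3, $\kappa$ is an infinite cardinal with $\kappa^{\aleph_0}=\kappa$, the indices $\alpha,\beta,\gamma$ are ordinals below $\kappa$, and $X=\ell^2(\kappa)$ has the standard basis $(e_\beta)$. We put $u_\beta=\langle u,e_\beta\rangle$ and

$$
X_\beta=\{u\in X: u_\gamma=0\ \ \forall\gamma\ge\beta\}.
$$

Let $Y$ be the Hilbert space of sequences $y=(y_n)_{n\ge1}$ in $X$ with $\|y\|^2=\sum_n2^{-n}\|y_n\|^2<\infty$. Thus $\|y\|\le\sup_n\|y_n\|$. Set

$$
D=\{(u,y)\in X\times Y:\ \|u\|^2\le2,\ \|y\|\le4\}.
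$$

**DEFINITION 2.1.** *A family of entries $(c^\beta,v^\beta,d^\beta,n_\beta,a_\beta)$, $\beta<\kappa$, is called admissible if*

(a) *$c^\beta\in X_\beta$, $\|c^\beta\|^2\le2$, $n_\beta\in\{1,2,\dots\}$, and $0<a_\beta\le1$;*

(b) *$v^\beta,d^\beta\in Y$, with $\|v^\beta_n\|\le4$ and $\|d^\beta_n\|\le1$ for all $n$, and $v^\beta_n\to0$, $d^\beta_n\to0$ in norm as $n\to\infty$;*

(c) *$(c^\beta,v^\beta)\notin L_\alpha$ whenever $\alpha<\beta$, where $L_\alpha=\{(c^\alpha+se_\alpha,v^\alpha):s\in\mathbb R\}$.*

Fix an admissible family, and define $q=(q_n):X\to Y$ by

$$
q_n(u)=\sum_\beta u_\beta^2\,d^\beta_n+\sum_{\beta:\,n_\beta=n}a_\beta u_\beta e_\beta. \tag{2.1}
$$

This is a polynomial of degree at most two, and

$$
\|q_n(u)\|\le\|u\|^2+\|u\|. \tag{2.2}
$$

**PROPOSITION 2.2.** *For each $u\in X$, $q_n(u)\to0$ as $n\to\infty$. For each $n$, the function $(u,y)\mapsto\|y_n-q_n(u)\|+\|u\|^2$ is continuous and convex.*

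*Proof.* The first sum in (2.1) tends to zero by dominated convergence. The squared norms of the second sums add up to at most $\|u\|^2$, so they tend to zero too.

The function in the second assertion is clearly continuous. It is the supremum, over $\|\xi\|\le1$, of the quadratic functions $\langle\xi,y_n-q_n(u)\rangle+\|u\|^2$. Each of these is convex, because its quadratic part is $\sum_\beta(1-\langle\xi,d^\beta_n\rangle)u_\beta^2\ge0$. $\square$

The following weights measure how well the lines $L_\beta$ are separated.

**PROPOSITION 2.3.** *There is a unique symmetric family $w_{\alpha\beta}\in[0,1]$ such that*

$$
w_{\alpha\beta}=10^{-3}\Big(\|v^\alpha-v^\beta\|^2+\sum_\gamma\min\{w_{\alpha\gamma},w_{\beta\gamma}\}\,(c^\alpha_\gamma-c^\beta_\gamma)^2\Big). \tag{2.3}
$$

*One has $w_{\alpha\beta}=0$ if and only if $\alpha=\beta$. The weights with both indices below a given ordinal depend only on the entries below that ordinal.*

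*Proof.* We have $\|v^\alpha-v^\beta\|^2\le64$ and $\|c^\alpha-c^\beta\|^2\le8$. Hence the right-hand side of (2.3) maps the symmetric $[0,1]$-valued families into themselves and is a contraction in the supremum norm. This gives existence and uniqueness. Only indices $\gamma<\max\{\alpha,\beta\}$ contribute to the sum. The same argument therefore applies to each initial segment, which proves the last assertion.

Clearly $w_{\beta\beta}=0$. Suppose that $w_{\alpha\beta}=0$ for some $\alpha<\beta$, and take the least such $\beta$. The set $Z=\{\alpha\le\beta:w_{\alpha\beta}=0\}$ has at least two elements. Let $\alpha\in Z$ with $\alpha<\beta$. By (2.3), $v^\alpha=v^\beta$. If $c^\alpha_\gamma\ne c^\beta_\gamma$, then $\gamma<\beta$, and either $w_{\alpha\gamma}=0$ or $w_{\beta\gamma}=0$. In the first case $\gamma=\alpha$ by the minimality of $\beta$, so in both cases $\gamma\in Z$. Thus $c^\alpha-c^\beta$ is supported in $Z$.

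Now let $\alpha<\alpha'$ be the two least elements of $Z$. Then $v^{\alpha'}=v^\alpha$, and $c^{\alpha'}-c^\alpha$ is supported in $\{\gamma\in Z:\gamma<\alpha'\}=\{\alpha\}$. This contradicts Definition 2.1(c). $\square$

Define

$$
S(u,y)=\sum_\beta u_\beta^2\Big(\|y-v^\beta\|^2+\sum_{\alpha<\beta}w_{\alpha\beta}(u_\alpha-c^\beta_\alpha)^2\Big). \tag{2.4}
$$

Then $S=\|\Xi\|^2$, where $\Xi$ is the polynomial of degree at most two, with values in a Hilbert sum, whose components are $u_\beta(y-v^\beta)$ and $\sqrt{w_{\alpha\beta}}\,u_\beta(u_\alpha-c^\beta_\alpha)$ for $\alpha<\beta$. We have $0\le S\le144$ on $D$. Since $c^\beta\in X_\beta$,

$$
S(c^\beta+se_\beta,y)=S(c^\beta,y)+s^2\|y-v^\beta\|^2. \tag{2.5}
$$

Put

$$
m_\beta=m_\beta(u,y)=\|y-v^\beta\|^2+\sum_{\alpha}w_{\alpha\beta}(u_\alpha-c^\beta_\alpha)^2,
$$

where the sum now runs over all $\alpha<\kappa$. By Proposition 2.3, $m_\beta$ vanishes exactly on $L_\beta$. In the next two propositions, primes on functions denote derivatives at $(u,y)$ in a direction $(h,k)\in X\times Y$, and

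$$
E=\|k\|^2+\sum_\beta m_\beta h_\beta^2.
$$

**PROPOSITION 2.4.** *On $D$ one has*

$$
|S'|\le48\sqrt E,\qquad S''\ge\frac12\sum_\beta m_\beta h_\beta^2-28\|k\|^2.
$$

*Proof.* Write $\xi_{\alpha\beta}=h_\alpha(u_\beta-c^\alpha_\beta)$, and note that $c^\alpha_\beta=0$ for $\alpha<\beta$. The components of $\Xi'$ are $h_\beta(y-v^\beta)+u_\beta k$ and $\sqrt{w_{\alpha\beta}}(\xi_{\beta\alpha}+\xi_{\alpha\beta})$. Moreover,

$$
\sum_\beta h_\beta^2\|y-v^\beta\|^2+\sum_{\alpha<\beta}w_{\alpha\beta}(\xi_{\beta\alpha}^2+\xi_{\alpha\beta}^2)=\sum_\beta m_\beta h_\beta^2. \tag{2.6}
$$

Hence $\|\Xi'\|^2\le4E$. The first estimate follows, since $\|\Xi\|\le12$.

Next,

$$
\frac12S''=\sum_\beta\Big(h_\beta^2\|y-v^\beta\|^2+4u_\beta h_\beta\langle y-v^\beta,k\rangle+u_\beta^2\|k\|^2\Big)+\sum_{\alpha<\beta}w_{\alpha\beta}\big(\xi_{\beta\alpha}^2+4\xi_{\beta\alpha}\xi_{\alpha\beta}+\xi_{\alpha\beta}^2\big).
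$$

We use the inequality

$$
\|a\|^2+4\langle a,b\rangle+\|b\|^2\ge\tfrac12\|a\|^2-7\|b\|^2, \tag{2.7}
$$

whose two sides differ by $\frac12\|a+4b\|^2$. It bounds the first sum from below by $\frac12\sum_\beta h_\beta^2\|y-v^\beta\|^2-14\|k\|^2$.

For the second sum, apply $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ to each term of (2.3). This gives

$$
w_{\alpha\beta}\le2\cdot10^{-3}(m_\alpha+m_\beta)
$$

at every point. The term belonging to a pair $\{\alpha,\beta\}$ is symmetric, so we may name its indices so that $m_\alpha\ge m_\beta$. By (2.7), this term is at least

$$
\tfrac12w_{\alpha\beta}(\xi_{\beta\alpha}^2+\xi_{\alpha\beta}^2)-\tfrac{15}2w_{\alpha\beta}\xi_{\alpha\beta}^2
\ \ge\ \tfrac12w_{\alpha\beta}(\xi_{\beta\alpha}^2+\xi_{\alpha\beta}^2)-0.03\,m_\alpha\xi_{\alpha\beta}^2.
$$

The subtracted quantities add up to at most

$$
0.03\sum_\alpha m_\alpha h_\alpha^2\|u-c^\alpha\|^2\le\frac14\sum_\alpha m_\alpha h_\alpha^2.
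$$

Together with (2.6), this yields $\frac12S''\ge\frac14\sum_\beta m_\beta h_\beta^2-14\|k\|^2$. $\square$

We can now write down the constraint. For a real parameter $\eta\ne0$ with sign $\sigma$, put

$$
\begin{aligned}
g(u,y,\rho)&=S(u,y)+(17-\rho)\|y\|^2,\\
p(u)&=g(u,q(u),\|u\|^2),\\
A(u)&=1+\eta\,p(u)-\|u\|^4.
\end{aligned} \tag{2.8}
$$

The two terms $\pm\|u\|^2\|q(u)\|^2$ in $p$ cancel, leaving

$$
p(u)=17\|q(u)\|^2-2\Big\langle q(u),\sum_\beta u_\beta^2v^\beta\Big\rangle+\sum_\beta u_\beta^2\|v^\beta\|^2+\sum_{\alpha<\beta}w_{\alpha\beta}u_\beta^2(u_\alpha-c^\beta_\alpha)^2.
$$

Thus $p$ is a polynomial of degree at most four, and

$$
|p(u)|\le68+16+16+6=106\qquad\text{if }\|u\|\le1. \tag{2.9}
$$

**PROPOSITION 2.5.** *There is an absolute constant $\eta_0>0$ such that the following statements hold for every admissible family whenever $0<|\eta|\le\eta_0$.*

(i) *There are continuous functions $R:D\to[\frac12,\frac32]$ and $R_-:D\to(-\infty,0)$ such that, for all $\rho\in\mathbb R$,*

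$$
\rho^2-1-\eta\,g(u,y,\rho)=(\rho-R(u,y))(\rho-R_-(u,y)). \tag{2.10}
$$

(ii) *$|R(u,y)-R(u,\tilde y)|\le\frac12\|y-\tilde y\|$ for $(u,y),(u,\tilde y)\in D$.*

(iii) *The function $\sigma R$ is convex on $D$ and constant on each $L_\beta\cap D$. Every nondegenerate segment in $D$ on which $R$ is affine lies in some $L_\beta$.*

*Proof.* Put $T=\|y\|^2$, so that $T\le16$, $|T'|\le8\sqrt E$, and $T''=2\|k\|^2$. The left-hand side of (2.10) is

$$
\rho^2+\eta T\rho-1-\eta(S+17T).
$$

As $\eta\to0$, its coefficients tend to those of $\rho^2-1$, uniformly on $D$ and in the family. For small $\eta_0$, the quadratic formula therefore gives (i), with $R$ smooth near $D$ and $2R+\eta T\ge\frac12$. Differentiating the equation for $R$ twice, we obtain

$$
\begin{aligned}
(2R+\eta T)R'&=\eta\big(S'+(17-R)T'\big),\\
(2R+\eta T)R''&=\eta\big(S''+(17-R)T''\big)-2(R')^2-2\eta R'T'.
\end{aligned}
$$

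By Proposition 2.4, $|R'|\le368|\eta|\sqrt E$. Taking $h=0$ gives (ii) for small $\eta_0$. Since $2(17-R)\ge31$, the same proposition gives

$$
\sigma(2R+\eta T)R''\ge\big(\tfrac12|\eta|-C_0\eta^2\big)E\ge\tfrac14|\eta|E,
$$

with an absolute constant $C_0$ and for small $\eta_0$. Hence $\sigma R$ is convex. It is constant on $L_\beta\cap D$ by (2.5).

If $R$ is affine on a segment with direction $(h,k)\neq0$, then $E=0$ along that segment. Thus $k=0$, and $h_\beta\ne0$ for some $\beta$. For this $\beta$ we have $m_\beta=0$ along the segment, which therefore lies in $L_\beta$. $\square$

## 3. Convex reformulation of the best approximation

Fix $\eta$ with $0<|\eta|\le\eta_0$. For an admissible family and $x\in X$, consider the problem

$$
(\mathrm P_x)\qquad\text{minimize }\ \sigma\|u-x\|^2\ \text{ over }\ K_0=\{u\in X:\|u\|^2\le2,\ \sigma A(u)\le0\}.
$$

It asks for nearest points if $\eta>0$ and for farthest points if $\eta<0$. To convexify it, let $\Omega$ be the set of all $(u,y,\rho)\in X\times Y\times\mathbb R$ such that

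$$
\rho\le2,\qquad\|y_n-q_n(u)\|\le\rho-\|u\|^2\quad\forall n, \tag{3.1}
$$

$$
\sigma\big(\rho-R(u,y)\big)\ge0. \tag{3.2}
$$

By (2.2), condition (3.1) implies

$$
\|u\|^2\le\rho\le2,\qquad\|y_n\|\le\rho+\|u\|<4. \tag{3.3}
$$

In particular $(u,y)\in D$, so (3.2) makes sense. Put

$$
\hat u=(u,q(u),\|u\|^2),\qquad f_x(u,y,\rho)=\sigma\big(\rho-2\langle x,u\rangle+\|x\|^2\big).
$$

Then $f_x(\hat u)=\sigma\|u-x\|^2$.

**LEMMA 3.1.** *The set $\Omega$ is convex, and $f_x$ attains its minimum on it. The points of $\Omega$ with $\rho=\|u\|^2$ are exactly the points $\hat u$ with $u\in K_0$.*

*Proof.* The set $\Omega$ contains $(0,0,1)$. It is closed, convex, and bounded by Propositions 2.2 and 2.5 and by (3.3). Hence it is weakly compact, and the continuous affine function $f_x$ attains its minimum on it. If $\rho=\|u\|^2\le2$, then (3.1) says that $y=q(u)$. In that case the left-hand side of (2.10) equals $-A(u)$, so (3.2) says that $\sigma A(u)\le0$. $\square$

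We shall use the following operation. Suppose that $z=(u,y,\rho)$ satisfies (3.1) with $r=\rho-\|u\|^2>0$. For $-r<\tau\le2-\rho$, set

$$
z[\tau]=\Big(u,\ y+\frac\tau r\big(y-q(u)\big),\ \rho+\tau\Big). \tag{3.4}
$$

This point again satisfies (3.1). Its second component differs from $y$ by at most $|\tau|$ in norm. By Proposition 2.5(ii), the value of $R$ changes by at most $|\tau|/2$.

**DEFINITION 3.2.** *A point $(u,y,\rho)\in\Omega$ is called spurious if $\rho>\|u\|^2$ and $\sigma\rho\le\sigma\tilde\rho$ for all $(u,\tilde y,\tilde\rho)\in\Omega$.*

Thus every minimizer of $f_x$ on $\Omega$ is either spurious or of the form $\hat u$. Completing the square in (2.4) and (2.8), we find, for $\rho\le2$,

$$
g(u,y,\rho)=(17-\rho+\|u\|^2)\,\|y-\bar y(u,\rho)\|^2+g_0(u,\rho),\qquad
\bar y(u,\rho)=\frac{\sum_\beta u_\beta^2v^\beta}{17-\rho+\|u\|^2}, \tag{3.5}
$$

where $g_0$ does not depend on $y$. The next lemma is the reason for having infinitely many constraints in (3.1).

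**LEMMA 3.3.** *Let $z=(u,y,\rho)$ be spurious. Then*

(i) *$\rho=R(u,y)$;*

(ii) *$y_n=\bar y_n(u,\rho)$ for all sufficiently large $n$, and $y_n\to0$.*

*Proof.* Suppose that (3.2) is strict. Then $z[-\sigma\tau]\in\Omega$ for small $\tau>0$. (If $\sigma=-1$, the bound in (3.1) on the last component is preserved because $\rho<R(u,y)\le\frac32$.) This contradicts Definition 3.2, so (i) holds.

By dominated convergence $\bar y_n(u,\rho)\to0$, and $q_n(u)\to0$ by Proposition 2.2. Hence $\|\bar y_n(u,\rho)-q_n(u)\|\le\rho-\|u\|^2$ for all large $n$. Suppose that $y_n\ne\bar y_n(u,\rho)$ for such an $n$. Replacing $y_n$ by $\bar y_n(u,\rho)$ preserves (3.1) and strictly decreases $g$. By (2.10), $\sigma(\rho-R)$ has the sign of $\sigma(\rho^2-1)-|\eta|g$, so (3.2) becomes strict. The new point has the same $u$ and $\rho$ and is therefore spurious. This contradicts (i). $\square$

**DEFINITION 3.4.** (a) *An index $\beta$ is called active if there is $\rho$ such that $(c^\beta,v^\beta,\rho)$ is spurious and, with $t=(\rho-\|c^\beta\|^2)^{1/2}$,*

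$$
q(c^\beta+te_\beta)=v^\beta,\qquad v^\beta_{n_\beta}=\bar y_{n_\beta}(c^\beta,\rho). \tag{3.6}
$$

(b) *An admissible family is called saturated if, for every spurious point $(u,y,\rho)$, there is an active $\beta$ with $(u,y)\in L_\beta$.*

**LEMMA 3.5.** *For every $\eta$ with $0<|\eta|\le\eta_0$, there is a saturated family.*

*Proof.* We first record a locality property. If $u\in X_\beta$, then $q(u)$, $S(u,\cdot)$, and $\bar y(u,\cdot)$ depend only on the entries with index below $\beta$, by Proposition 2.3. The same is therefore true of the statement that $(u,y,\rho)$ is spurious.

Every vector in $X$ has countable support, so $X\times Y\times\mathbb R$ has cardinality $\kappa^{\aleph_0}=\kappa$. List its points as $(z^\beta)_{\beta<\kappa}$, with each point occurring $\kappa$ times. By the *default entry* at $\beta$ we mean

$$
c^\beta=0,\quad v^\beta=(4e_\beta,0,0,\dots),\quad d^\beta=0,\quad n_\beta=1,\quad a_\beta=1.
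$$

We choose the entries recursively, so that they satisfy Definition 2.1 and each nondefault entry has $\|v^\beta_1\|<4$. Suppose that this has been done below $\beta$. Complete the family temporarily by default entries. The result is admissible, because the vector $v$ of a default entry differs from all earlier ones.

Write $z^\beta=(c,v,\rho)$. We keep the default entry at $\beta$ unless all of the following hold: $c\in X_\beta$; the point $z^\beta$ is spurious for the temporary family; and $(c,v)\notin L_\alpha$ for every $\alpha<\beta$.

If they hold, put $t=(\rho-\|c\|^2)^{1/2}\in(0,\sqrt2]$. By Lemma 3.3 and Proposition 2.2, there is $N$ with

$$
v_N=\bar y_N(c,\rho),\qquad\|v_N-q_N(c)\|\le t^2/2.
$$

Set $c^\beta=c$, $v^\beta=v$, $n_\beta=N$, $a_\beta=t/2$, and

$$
d^\beta_n=\frac{v_n-q_n(c)}{t^2}\quad(n\ne N),\qquad d^\beta_N=\frac{v_N-q_N(c)}{t^2}-\frac12e_\beta.
$$

By (3.1) and the choice of $N$, $\|d^\beta_n\|\le1$ for all $n$. By (3.3), $\|c^\beta\|^2\le2$ and $\|v^\beta_n\|<4$. Both $v_n^\beta$ and $d_n^\beta$ tend to zero by Lemma 3.3 and Proposition 2.2. The new entry thus meets the requirements, and the recursion produces an admissible family. By (2.1) and locality, every nondefault index satisfies (3.6) and is active for the final family.

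Let $z=(u,y,\rho)$ be spurious for the final family. By König's theorem (see [8]), $\kappa^{\aleph_0}=\kappa$ implies that every countable subset of $\kappa$ is bounded in $\kappa$. Hence there is $\beta$ with $u\in X_\beta$ and $z^\beta=z$. By locality, $z$ was spurious at stage $\beta$. So either a nondefault entry with $(u,y)\in L_\beta$ was chosen at that stage, or $(u,y)\in L_\alpha$ for some $\alpha<\beta$. In the latter case the entry at $\alpha$ is nondefault, since $\|y_1\|<4$. The family is saturated. $\square$

**THEOREM 3.6.** *Let $0<|\eta|\le\eta_0$, and let the family be saturated. Then, for every $x\in X$, problem $(\mathrm P_x)$ has exactly one solution, and its optimal value is $\min_\Omega f_x$.*

*Proof.* We first show that $f_x$ has a minimizer of the form $\hat u^*$. By Lemma 3.1, this gives both the existence of a solution and the equality of the optimal values.

Let $(u,y,\rho)$ minimize $f_x$ on $\Omega$. We may assume that it is spurious. Choose an active $\beta$ with $(u,y)\in L_\beta$, and write $c=c^\beta$, $v=v^\beta=y$, and $u=c+se_\beta$. By Lemma 3.3(i) and the constancy of $R$ on $L_\beta\cap D$,

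$$
\rho=R(u,v)=R(c,v)\in[\tfrac12,\tf 32].
$$

Hence $\rho$ is the number appearing in Definition 3.4(a), and $|s|<t$. The point $u^*=c+te_\beta$ satisfies $q(u^*)=v$ and $\|u^*\|^2=\rho=R(u^*,v)$. Therefore $\hat u^*=(u^*,v,\rho)\in\Omega$. This point is again a minimizer, provided that $x_\beta=0$.

To prove that $x_\beta=0$, take $\delta$ of either sign and of small absolute value, and put

$$
u^\delta=u+\delta e_\beta,\qquad r_\delta=\rho-\|u^\delta\|^2=t^2-(s+\delta)^2>0,\qquad y^\delta=q(u^\delta)+\frac{r_\delta}{r_0}\big(v-q(u)\big).
$$

Then $z_\delta=(u^\delta,y^\delta,\rho)$ satisfies (3.1), and $\|y^\delta-v\|=O(|\delta|)$. For $n\ne n_\beta$, (2.1) gives

$$
v_n-q_n(u^\delta)=q_n(u^*)-q_n(u^\delta)=r_\delta d^\beta_n,
$$

and likewise with $\delta=0$. It follows that $y^\delta_n=v_n$ for $n\neq n_\beta$. So $y^\delta$ differs from $v$ only in the component $n_\beta$, where $v$ agrees with $\bar y(c,\rho)$ by (3.6). Consequently, by (2.5) and (3.5),

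$$
g(u^\delta,y^\delta,\rho)=g(c,v,\rho)+(17-\rho+\|u^\delta\|^2)\,\|y^\delta-v\|^2.
$$

Since $\rho^2=1+\eta g(c,v,\rho)$ and $\rho-R_->\frac12$, identity (2.10) shows that

$$
\varepsilon_\delta:=|\rho-R(u^\delta,y^\delta)|=O(\delta^2).
$$

Now apply (3.4) with $\tau=2\sigma\varepsilon_\delta$. This increases $\sigma\rho$ by $2\varepsilon_\delta$ and changes $R$ by at most $\varepsilon_\delta$. Hence $z_\delta[2\sigma\varepsilon_\delta]\in\Omega$ for small $|\delta|$. By minimality,

$$
0\le f_x\big(z_\delta[2\sigma\varepsilon_\delta]\big)-f_x(u,y,\rho)=2\varepsilon_\delta-2\sigma\delta x_\beta.
$$

As $\delta$ may have either sign, $x_\beta=0$.

It remains to prove uniqueness. Suppose that $u^1\ne u^2$ both solve $(\mathrm P_x)$. By the first part, $\hat u^1$ and $\hat u^2$ minimize $f_x$ on $\Omega$, and so does their midpoint. The midpoint is spurious, because $\|\cdot\|^2$ is strictly convex. By Lemma 3.3(i), the nonnegative concave function $\sigma(\rho-R)$ vanishes at the midpoint of $[\hat u^1,\hat u^2]$, and hence on the whole segment. Thus $R$ is affine on the segment joining $(u^1,q(u^1))$ and $(u^2,q(u^2))$.

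By Proposition 2.5(iii), this segment lies in some $L_\beta$, and $R$ is constant on it. Therefore $q(u^1)=q(u^2)$ and $\|u^1\|^2=\|u^2\|^2$. The latter equality forces

$$
u^1=c^\beta+se_\beta,\qquad u^2=c^\beta-se_\beta
$$

for some $s\ne0$. But then (2.1) gives $q_{n_\beta}(u^1)-q_{n_\beta}(u^2)=2a_\beta se_\beta\ne0$, a contradiction. The proof is complete. $\square$

## 4. Polynomial inequality systems

We first note that, for small $\eta$, the polynomial (2.8) defines a small smooth perturbation of the unit sphere.

**LEMMA 4.1.** *There is an absolute constant $\eta_1\in(0,\eta_0]$ such that, for every admissible family and $0<|\eta|\le\eta_1$, the following hold.*

(i) *The set $B=\{A\ge0\}$ is convex, $A>\frac34$ on $\{\|u\|\le\frac12\}$, and $B\subseteq\{\|u\|^2<2\}$.*

(ii) *On $M=\{A=0\}$ one has $\|\nabla A\|\ge1$. In particular, $M$ is the boundary of $B$.*

*Proof.* By (2.9), interpolation and polarization bound the symmetric multilinear forms of $p$ by an absolute constant. Hence there is an absolute constant $C_1$ such that

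$$
\|p^{(j)}(u)\|\le C_1(1+\|u\|)^{4-j},\qquad j=0,1,2.
$$

The Hessian of $\|u\|^4$ is at least $4\|u\|^2I$. For small $|\eta|$, it follows that $A>\frac34$ when $\|u\|\le\frac12$, that $A<0$ when $\|u\|^2\ge2$, and that the Hessian of $A$ is negative definite when $\|u\|\ge\frac12$. Thus $\min\{A,\frac12\}$ is locally concave and therefore concave. This proves (i).

On $M$ we have $\|u\|^2<2$ and $\|u\|^4=1+O(|\eta|)$. Hence $\langle\nabla A(u),u\rangle=-4+O(|\eta|)$, which gives (ii). $\square$

We can now prove the main result.

**THEOREM 4.2.** *Let $X$ be a real Hilbert space of infinite dimension $\kappa$, where $\kappa^{\aleph_0}=\kappa$, and let $\varepsilon>0$. There is a polynomial $A:X\to\mathbb R$ of degree four with*

$$
\big|A(u)-(1-\|u\|^4)\big|\le\varepsilon\qquad\text{for }\|u\|\le1 \tag{4.1}
$$

*and with the following properties.*

(i) *The set $K=\{A\le0\}$ is a Chebyshev set. Its complement is nonempty, bounded, and convex; in particular, $K$ is not convex.*

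(ii) *The set $M=\{A=0\}$ is a bounded Chebyshev set, and $\|\nabla A\|\ge1$ on $M$.*

*Proof.* Identify $X$ with $\ell^2(\kappa)$, and take $0<\eta\le\min\{\eta_1,\varepsilon/106\}$. Choose a saturated family by Lemma 3.5, and define $A$ by (2.8). Then (4.1) follows from (2.9). Apart from the Chebyshev properties, the remaining assertions follow from Lemma 4.1, since the complement of $K$ is the interior of $B$. Note that $M\subseteq K_0\subseteq K$.

Let $x\notin K$. For each $u\in K\setminus M$, the open segment from $x$ to $u$ meets $M$, so some point of $M$ is strictly nearer to $x$ than $u$ is. Consequently,

$$
P_K(x)=P_M(x)=P_{K_0}(x),
$$

and this set is a singleton by Theorem 3.6.

Let $x\in K$. Then $P_K(x)=\{x\}$. Since $x$ is not interior to the closed convex set $B$, whose boundary is $M$, we also have $P_M(x)=P_B(x)$. This is again a singleton. $\square$

The other sign of $\eta$ gives the counterpart for farthest points.

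**THEOREM 4.3.** *Let $X$ and $\varepsilon$ be as in Theorem 4.2. There is a polynomial $A$ of degree four, satisfying (4.1), with the following properties: the set $B=\{A\ge0\}$ is a bounded convex set with nonempty interior, $\|\nabla A\|\ge1$ on its boundary, and every $x\in X$ has exactly one farthest point in $B$.*

*Proof.* Take $\eta<0$ with $|\eta|\le\min\{\eta_1,\varepsilon/106\}$, and choose a saturated family for this $\eta$. By Lemma 4.1, $K_0=B$, so $(\mathrm P_x)$ is the farthest point problem for $B$. Apply Theorem 3.6 and Lemma 4.1. $\square$

We return to the question raised in section 1. For $C=X$ and one smooth inequality $A\le0$ that is active at $x^*$, the convexification of [14] is the set

$$
K_C(x^*)=\{u:\langle\nabla A(x^*),u-x^*\rangle\le0\}.
$$

In this case the MFCQ means that $\nabla A(x^*)\ne0$. The BCQ for the convexified inequality means that the normal cone of $K_C(x^*)$ at $x^*$ is $\mathbb R_+\nabla A(x^*)$. Regularity requires in particular that $K\subseteq K_C(x^*)$.

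**COROLLARY 4.4.** *In every real Hilbert space $X$ of dimension at least $2^{\aleph_0}$, there is a system* (NIS), *with $C=X$ and a single polynomial constraint of degree four, such that*

(i) *$K$ is nonconvex, and every $x\in X$ has exactly one best approximation from $K$;*

(ii) *at every boundary point of $K$, the MFCQ holds and the convexified inequality satisfies the BCQ;*

(iii) *no boundary point of $K$ is regular, and none has the perturbation property.*

*Proof.* Let $\pi$ be the orthogonal projection onto a closed subspace $V$ of dimension $2^{\aleph_0}$. Let $A_0$ be a polynomial on $V$ given by Theorem 4.2, and put $A=A_0\circ\pi$. Then $K=\{A_0\le0\}\oplus V^\perp$, and (i) follows from the Pythagorean identity.

At a boundary point $x^*$ we have $A(x^*)=0$, and $h=\nabla A(x^*)$ is a nonzero vector of $V$. Thus $K_C(x^*)$ is a half-space with outer normal $h$, which gives (ii).

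The set $\{A_0>0\}$ is bounded, so $x=x^*+\lambda h$ belongs to $K$ for large $\lambda>0$. This point is not in $K_C(x^*)$, so $x^*$ is not regular. It also satisfies the right-hand side of (1.1), whereas $P_K(x)=\{x\}$ does not contain $x^*$. Hence (1.1) fails. $\square$

The degree cannot be lowered to two. This follows from the familiar argument for the "hard case" of the trust region problem (cf. [15]), which we include for completeness.

**PROPOSITION 4.5.** *Let $A$ be a real polynomial of degree at most two on any real Hilbert space. If $K=\{A\le0\}$ is a Chebyshev set, then it is convex.*

*Proof.* Suppose that $K$ is not convex, and let $\langle Qu,u\rangle$ be the quadratic part of $A$, with $Q$ self-adjoint. After multiplying $A$ by a positive number, we may assume that the least point of the spectrum of $Q$ is $-1$. Choose $u^0$ with $A(u^0)>0$, and put $x=u^0+\frac12\nabla A(u^0)$. For some constant $\mu$ and all $u$,

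$$
\|u-x\|^2+A(u)=\mu+\langle(Q+I)(u-u^0),u-u^0\rangle.
$$

Hence $\|u-x\|^2\ge\mu$ on $K$.

Take unit vectors $h^j$ with $\langle(Q+I)h^j,h^j\rangle\to0$. For large $j$, the equation $A(u^0+sh^j)=0$ has real roots, and they are bounded uniformly in $j$. Therefore $\operatorname{dist}(x,K)^2=\mu$, and

$$
P_K(x)=\{u\in u^0+\ker(Q+I):A(u)=0\}.
$$

Each line through $u^0$ with direction in $\ker(Q+I)$ contains two zeros of $A$. Thus $P_K(x)$ is either empty or has at least two points, and $K$ is not a Chebyshev set. $\square$

*Remark* 4.1. Two questions are not settled here.

(a) We do not know whether a cubic inequality can define a nonconvex Chebyshev set.

(b) We do not know whether Theorems 4.2 and 4.3 hold in the separable space $\ell^2$. Lemma 3.5 uses a new orthogonal direction for each of uncountably many lines, and it needs every vector to be supported in a proper initial segment of the basis. Neither is available in $\ell^2$.
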